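# Best Model Identification with Unknown Scaling Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Best model identification asks how to divide a training budget $T$ among $K$ candidate models so that the model finally returned has small loss. The existing theory assumes that all learning curves are power laws with one common, known exponent. We remove this assumption with PACE, an algorithm that extrapolates every positive mixture of power laws consistent with the data. When each curve is a sum of a fixed number of power laws, PACE needs neither the exponents nor their number. Its instance-dependent regret matches, up to logarithmic factors and for every $K$, lower bounds that hold even when the exponents are given. The minimax regret in this case is $\tilde\Theta((K/T)^{1/3})$. Arbitrary mixtures are polynomially harder. Extrapolating from $T^\theta$ observations to time $T$ has minimax error $\tilde\Theta(T^{-(1-\sqrt{1-\theta^2})/2})$, and the minimax regret for fixed $K$ is $\tilde\Theta(T^{-1/5})$. We determine the regret exponent for every $K$ and show that PACE attains it without modification.

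## 1 Introduction

Learning curves often follow power laws (Hestness et al., 2017; Kaplan et al., 2020), and short training runs are routinely extrapolated to decide which model deserves a long one. Cella et al. (2021) formalized this decision as a rested bandit problem. The $t$-th pull of arm $i$ trains model $i$ for one more step and reveals a noisy loss with mean $\beta_i+\alpha_i t^{-\rho}$. After $T$ pulls, the learner returns one model, trained only on the pulls it received.

Their algorithm takes $\rho$ as an input, and all arms must share it. This leaves open the case that motivates fitting a scaling law, where the exponents are unknown and differ between models. Estimating the exponents first does not resolve the problem. When $\rho$ is small, the offset and the amplitude are nearly confounded. When $\rho>1/2$ and the noise is Gaussian, even an infinite run carries only bounded information about $\rho$. Moreover, a curve may combine several power laws, as happens in solvable models of training (Paquette et al., 2024).

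We avoid estimating exponents altogether. Our algorithm keeps every positive mixture of power laws that fits the observed losses, and it measures how much these mixtures disagree near the horizon. This set is infinite-dimensional. Nevertheless, when the true curve has few terms, positivity forces the disagreement after $n$ pulls down to $\tilde O(n^{-1/2})$. For a general mixture the disagreement shrinks more slowly, at a rate that we determine.

Table 1 shows the resulting regret. Its last row explains why monotonicity and convexity alone are insufficient. Suppose that two noiseless arms both have loss $1-t/T$, except that a random one stops improving at $t=T/2$ (cf. Blum and Ravichandran, 2025). Only one arm can be pulled beyond that point, so every policy has constant regret with probability at least $1/2$.

| Learning curves | Minimax regret |
|---|---|
| One power law, exponent given (worst case over the exponent) | $T^{-1/3}$ |
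| A fixed number of power laws, nothing given | $T^{-1/3}$ |
| Arbitrary positive mixtures of power laws | $T^{-1/5}$ |
| Arbitrary decreasing convex curves in $[0,1]$ | constant |

*Table 1: Rates for fixed $K$, up to logarithmic factors.*

We make three contributions:

- We introduce PACE, whose only inputs are $K$ and $T$ (Section 4).
- For finite sums of power laws, we prove instance-dependent upper and lower bounds for any number of arms. They show that unknown, arm-dependent exponents cost at most logarithmic factors (Section 5.1).
- For arbitrary mixtures, we determine the minimax extrapolation error and the minimax regret up to logarithmic factors (Section 5.2).

## 2 Related work

The closest work is Cella et al. (2021), whose protocol and regret we adopt. They analyze an elimination algorithm for a known common exponent and give a lower bound for two arms. Takemori et al. (2024) study best arm identification when the curves follow a given parametric model. Successive Halving and Hyperband (Jamieson and Talwalkar, 2016; Li et al., 2018) compare current losses and do not extrapolate.

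Rising and improving bandits assume only monotonicity and concavity of the rewards. This literature gives cumulative regret bounds (Heidari et al., 2016; Metelli et al., 2022), competitive ratios (Blum and Ravichandran, 2025; Li, 2026), and identification guarantees for sufficiently large budgets (Mussi et al., 2024). Comparing arms by what they can achieve in the remaining time appears in Cella et al. (2021) and, for cumulative reward, in Song et al. (2026). We combine such a comparison with successive elimination (Even-Dar et al., 2006) and shape-restricted confidence sets (Dümbgen, 2003).

Our extrapolation bounds use two classical tools. Polynomial majorants for positive measures come from the moment problem (Karlin and Studden, 1966). They also underlie sparse recovery and mixture estimation (de Castro and Gamboa, 2012; Wu and Yang, 2020). Analytic continuation has been used to quantify extrapolation by Demanet and Townsend (2019), Polyanskiy and Wu (2019), and Brown and Grabovsky (2024), the last of whom treat completely monotone functions. Our setting differs in that, on the scale $\log t$, the precision of the data grows exponentially along the observation interval. Our lower bound uses a version of the Kaiser–Bessel transform pair (Kaiser and Schafer, 1980).

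## 3 Problem Formulation

There are $K\ge2$ arms and a known budget $T\ge48K$. The $t$-th pull of arm $i$ reveals $X_i(t)=\mu_i(t)+\xi_i(t)$, where the noise variables are independent, centered and $1$-subgaussian.

**Assumption 3.1 (Mixtures of power laws).** Each $\mu_i$ belongs to the class $\mathcal M$ of functions
$$
\mu(t)=\beta+\int_{(0,1]}t^{-\rho}\,\nu(d\rho),\qquad t\in[1,\infty),
$$
where the *offset* $\beta$ is real and $\nu$ is a nonnegative measure of mass at most $1$.

Let $\mathcal M_m$ be the subclass in which $\nu$ is supported on at most $m$ points. Up to normalization, the curves of Cella et al. (2021) lie in $\mathcal M_1$ and share one known support point.

**Regret.** A policy makes $T$ pulls and returns an arm $J$ that it has pulled at least once. With $N_i$ the final number of pulls of arm $i$, its regret is
$$
R:=\mu_J(N_J)-V,\qquad V:=\min_i\mu_i(T).
$$
Let $i^*$ attain $V$. Define the gaps $\Delta_i:=\mu_i(T)-V$ and the terminal slopes $s_i:=|\mu_i'(T)|\le1/T$.

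Returning arm $i$ after spending $B$ pulls elsewhere costs $c_i(B):=\mu_i(T-B)-V$. Each $\mu_i$ is convex and satisfies $|\mu_i'(T/2)|\le4s_i$. Hence
$$
c_i(B)\ge\Delta_i+s_iB\quad(B\le T-1),\qquad c_i(B)\le\Delta_i+4s_iB\quad(B\le T/2).\tag{1}
$$

We write $\ell:=\log T$. The symbols $c,C$ denote positive universal constants, and $C_m$ depends only on $m$. Their values may change between occurrences. All lower bounds use standard Gaussian noise and allow randomized policies.

## 4 Algorithm

PACE (Power-law Agnostic Commit-or-Eliminate) proceeds in phases. After each phase, it forecasts the loss that each active arm would reach with the remaining budget.

> **Algorithm 1: PACE**
>
> **Input:** $K,T$. Set $A=[K]$ and $U=\infty$.
>
> **For** $n=1,2,4,\dots$:
>
> 1. Pull each arm in $A$ until it has $n$ pulls. Let $B$ be the total number of pulls so far.
> 2. Choose $g_i\in\mathcal C_i(n)$ for each $i\in A$, and compute the width $\hat w$, using (2) and (3).
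> 3. Let the *leader* $k$ minimize $g_i(T-B)$ over $A$. Set $U\leftarrow\min\{U,\ g_k(T)+\hat w\}$.
> 4. Remove from $A$ every $i$ with $g_i(T-B)>g_k(T-B)+3\hat w$.
> 5. If $|A|=1$, or $g_k(T-B)\ge U+2\hat w$, or $B>T/4$, then *commit*: give all remaining pulls to $k$ and return it.

If a confidence set is empty, PACE commits to an arbitrary arm. Since $B$ at most doubles between phases, $B\le T/2$ in every phase.

### 4.1 The Confidence Set

Let $\lambda:=2\log(2KT^2)$, and define
$$
\mathcal C_i(n):=\Big\{g\in\mathcal M:\ \Big|\sum_{t=1}^{u}\big(X_i(t)-g(t)\big)\Big|\le\sqrt{\lambda u}\ \text{ for all }u\in[n]\Big\},\tag{2}
$$
$$
\hat w:=\max_{i\in A}\ \sup\big\{|g(t)-g'(t)|:\ g,g'\in\mathcal C_i(n),\ t\in[T/2,T]\big\}.\tag{3}
$$
By a subgaussian tail bound and a union bound, the event
$$
\mathcal E:=\{\mu_i\in\mathcal C_i(n)\text{ for all }i\in[K],\ n\in[T]\}
$$
has probability at least $1-1/T$. On $\mathcal E$ we have $U\ge V$. The second test in Step 5 therefore detects when exploration has already cost as much as the remaining uncertainty.

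**Remark: comparison with parametric fitting.** The constraints in (2) are linear in $(\beta,\nu)$, so the extreme forecasts at each $t$ are values of linear programs. No exponent is fitted and no model order is selected. The set is valid for all of $\mathcal M$, and it narrows automatically when the true curve is simple.

## 5 Analysis

We treat finite sums of power laws in Section 5.1 and arbitrary mixtures in Section 5.2.

### 5.1 Finite Sums of Power Laws

The difficulty of an instance depends on how much exploration it requires and how much it can afford.

**Definition 5.1 (Critical accuracy).** For $\varepsilon>0$, let
$$
B(\varepsilon):=\max\{B\in[0,T]:\ \min_i(\Delta_i+s_iB)\le\varepsilon\},\qquad \delta_i:=\max\{\varepsilon,\ \Delta_i+s_iB(\varepsilon)\}.
$$
Choose an arm $j$ with $\delta_j=\varepsilon$, and put $H(\varepsilon):=\sum_{i\ne j}(1+\delta_i^{-2})$. For $a>0$, define
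$$
\varepsilon^*_\mu(a):=\inf\{\varepsilon>0:\ aH(\varepsilon)\le B(\varepsilon)\},\qquad\inf\emptyset:=\infty.
$$

Here $B(\varepsilon)$ is the exploration that is affordable at regret $\varepsilon$, and $H(\varepsilon)$ is the exploration required. The effective gap $\delta_i$ accounts for the fact that a steep arm loses value as the budget is spent. Changing $a$ amounts to multiplying the required exploration by a factor.

**Theorem 5.2 (Instance-dependent upper bound).** Suppose that all curves lie in $\mathcal M_m$. With probability at least $1-1/T$, PACE satisfies
$$
R\le66\,\varepsilon^*_\mu\big(C_m\ell^{4m+3}\big).
$$

The next theorem perturbs only offsets. It therefore applies even to a policy that is given every exponent and every amplitude.

**Theorem 5.3 (Instance-dependent lower bounds).** Fix an instance $\mu$ and a policy. Call $\mu'$ a *neighbor* of $\mu$ if it is obtained by lowering one offset.

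1. Let $0<\varepsilon<\varepsilon^*_\mu(1/1600)$. Then $\Pr(R\ge\varepsilon)\ge1/20$ on $\mu$ or on one of the $K$ neighbors that lower arm $i$ by $2\delta_i$.
2. Let $a,D\ge1$. Suppose that $\varepsilon:=\varepsilon^*_\mu(a)\in(0,\infty)$ and $B(\varepsilon)<T$. If $\Pr(R>D\varepsilon^*_{\mu'}(a))\le1/20$ on every neighbor $\mu'$, then on $\mu$ itself
$$
\Pr\Big(R\ge\frac{\varepsilon^*_\mu(a)}{1600\,a(D+1)^2}\Big)\ge\frac7{10}.
$$

Part 1 is a local minimax bound at every instance. Part 2 is stronger where it applies. If a policy matches Theorem 5.2 up to logarithmic factors everywhere, it cannot improve on it by more than logarithmic factors at any such instance.

**Corollary 5.4 (Adaptation to the exponent).** Suppose that all curves lie in $\mathcal M_m$ and that all exponents of arm $i^*$ are at least $\rho\in[0,1]$. With probability at least $1-1/T$, PACE satisfies
$$
R\le C_m\ell^{2m+3/2}\Big[\big(K/T^{1+\rho}\big)^{1/3}+\sqrt{K/T}\Big].
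$$
Conversely, suppose that all curves have the form $\beta_i+t^{-\rho}$ for a known $\rho>0$. For every policy, there are offsets for which, with probability at least $1/20$,
$$
R\ge c\Big[\big(\rho K/T^{1+\rho}\big)^{1/3}+\sqrt{K/T}\Big].
$$

Taking $\rho=0$ in the upper bound and $\rho=1/\ell$ in the lower bound gives the minimax rate $\tilde\Theta((K/T)^{1/3})$ for each fixed $m\ge1$. The proofs are in Appendices A and B.

### 5.2 General Mixtures

For general mixtures, the following function takes the place of $n^{-1/2}$.

**Definition 5.5 (Extrapolation rate).** For $n\in[1,T]$, let
$$
\psi(n):=\exp\Big(-\tfrac12\Big(\log T-\sqrt{\log^2T-\log^2n}\Big)\Big).
$$
Equivalently, $\psi(T^\theta)=T^{-(1-\sqrt{1-\theta^2})/2}$. This function decreases from $1$ to $T^{-1/2}$.

**Theorem 5.6 (Extrapolation error).** Fix an arm $i$ and $n\in[T]$. On $\mathcal E$, any two curves in $\mathcal C_i(n)$ differ on $[n,T]$ by at most

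1. $w_m(n):=C_m\ell^{2m+3/2}n^{-1/2}$, if $\mu_i\in\mathcal M_m$;
2. $w_\infty(n):=C\ell^{5/2}\psi(n)$, for every $\mu_i\in\mathcal M$.

Conversely, every estimator of $\mu_i(T)$ from the first $n$ losses has error at least $c\ell^{-3/2}\psi(n)$ with probability at least $1/3$, for some $\mu_i\in\mathcal M$.

**Theorem 5.7 (Minimax regret for mixtures).** Write $K=T^\kappa$, and let
$$
r(\kappa):=\frac{3-\kappa-2\sqrt{1+\kappa-\kappa^2}}{5}.
$$
On every instance satisfying Assumption 3.1, PACE has $R\le C\ell^{5/2}T^{-r(\kappa)}$ with probability at least $1-1/T$. For every policy, some such instance has $R\ge c\ell^{-2}T^{-r(\kappa)}$ with probability at least $1/20$.

For fixed $K$, the rate is $T^{-1/5}$. It balances the cost $n/T$ of exploration against the error $\psi(n)$ at $n=T^{4/5}$. The proofs are in Appendices C and D.

## 6 Conclusion

Knowing the scaling exponents is worth at most logarithmic factors in best model identification. Allowing arbitrarily many exponents has a polynomial cost, and one algorithm attains the optimal rate in both regimes. We have not optimized the logarithmic factors or the dependence on $m$. When $B(\varepsilon)=T$ at the critical accuracy, our instance-dependent lower bound holds only in the local minimax sense. Curves that are only approximately mixtures of power laws remain to be studied.

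## Appendix

- **Appendix A:** Proof of Theorem 5.2
- **Appendix B:** Proofs of Theorem 5.3 and Corollary 5.4
- **Appendix C:** Proof of Theorem 5.6
- **Appendix D:** Proof of Theorem 5.7
- **Appendix E:** Proof of Lemmas

The three lemmas in Appendix E use none of the theorems, and Theorem 5.6 uses only Lemma E.3.

## A Proof of Theorem 5.2

Work on $\mathcal E$. By Theorem 5.6, phase $n$ has $\hat w\le W/\sqrt n$, where $W:=C_m\ell^{2m+3/2}\ge1$. Put $a:=48(72W)^2$. Take any $\varepsilon$ with $aH(\varepsilon)\le B(\varepsilon)$, and let $j$ and $\delta_i$ be as in Definition 5.1.

We apply Lemma E.1 with
$$
B_0:=B(\varepsilon)/12,\qquad n_i:=\max\{1,(72W/\delta_i)^2\}.
$$
Its three conditions hold as follows.

- By (1), $c_j(3B_0)\le\Delta_j+s_jB(\varepsilon)\le\varepsilon$.
- By (1), $\max\{c_i(B_0),\varepsilon\}\ge\delta_i/12\ge6W/\sqrt{n_i}$.
- By the choice of $a$, $\sum_{i\ne j}n_i\le(72W)^2H(\varepsilon)\le B(\varepsilon)/48=B_0/4$.

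Thus $R\le66\varepsilon$. Taking the infimum over $\varepsilon$ proves the theorem. ∎

## B Proofs of Theorem 5.3 and Corollary 5.4

Fix $\varepsilon>0$ and $E\ge1$. Let $\mu^{(i)}$ be the neighbor that lowers arm $i$ by $(E+1)\delta_i$. Since $\Delta_i\le\delta_i$, returning any other arm on $\mu^{(i)}$ gives regret at least $E\delta_i$.

Set $k_i:=\lfloor(20E\delta_i)^{-2}\rfloor$. Then
$$
k_i(E+1)^2\delta_i^2\le\frac1{100},\qquad k_i+1\ge\frac{1+\delta_i^{-2}}{800E^2}.
$$
By Lemma E.2, at least one of the following holds.

- **(a)** For some $i$, $\Pr_{\mu^{(i)}}(R\ge E\delta_i)>1/20$.
- **(b)** On $\mu$, with probability at least $7/10$, $T-N_J\ge H(\varepsilon)/(1600E^2)$.

On $\mu$, inequality (1) also gives
$$
R=c_J(T-N_J)\ge\min_i\big(\Delta_i+s_i(T-N_J)\big).\tag{4}
$$

**Part 1.** Take $E=1$. Case (a) gives the claim because $\delta_i\ge\varepsilon$. In case (b), the assumption on $\varepsilon$ gives $T-N_J\ge H(\varepsilon)/1600>B(\varepsilon)$. By (4) and the definition of $B(\varepsilon)$, we get $R>\varepsilon$.

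**Part 2.** Since $B(\varepsilon)<T$, every arm with $s_i=0$ has $\Delta_i>\varepsilon$. For $\varepsilon'$ near $\varepsilon$, we therefore have
$$
B(\varepsilon')=\max_{i:s_i>0}(\varepsilon'-\Delta_i)/s_i.
$$
Hence $B$ and $H$ are continuous at $\varepsilon=\varepsilon^*_\mu(a)$, and
$$
aH(\varepsilon)=B(\varepsilon),\qquad\min_i\big(\Delta_i+s_iB(\varepsilon)\big)=\varepsilon.\tag{5}
$$

Take $E=D+1$. We claim that $\varepsilon^*_{\mu^{(i)}}(a)\le\delta_i$. Use primes for the quantities of Definition 5.1 on $\mu^{(i)}$ at accuracy $\delta_i$. Arm $i$ is optimal there, and $s_iB(\varepsilon)\le\delta_i$, so $B'\ge B(\varepsilon)$. For every $l\ne i$,
$$
\delta_l'\ge\Delta_l+\delta_i+s_lB(\varepsilon)\ge\max\{\delta_l,\delta_i\}.
$$
It follows that
$$
H'\le\sum_{l\ne i}\big(1+(\delta_l')^{-2}\big)\le H(\varepsilon),
$$
where, if $j\ne i$, we bound the term $l=j$ using $\delta'_j\ge\delta_i$. By (5), $aH'\le B'$, which proves the claim.

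The hypothesis on the policy now rules out (a). In case (b), $T-N_J\ge\vartheta B(\varepsilon)$ with $\vartheta:=1/(1600aE^2)\le1$. Equations (4) and (5) give $R\ge\vartheta\varepsilon$. ∎

**Proof of Corollary 5.4.** For the upper bound, note that $s_{i^*}\le T^{-1-\rho}$. Apply (9) with $w=w_m$ and
$$
n=\min\{(T^{1+\rho}/K)^{2/3},\ T/(48K)\}.
$$

For the lower bound, let every curve equal $t^{-\rho}$, and put $s:=\rho T^{-1-\rho}$. Then $B(\varepsilon)=\min\{T,\varepsilon/s\}$ and $H(\varepsilon)\ge(K-1)\varepsilon^{-2}$. Therefore
$$
\varepsilon^*_\mu(a)\ge\max\Big\{\big(a(K-1)s\big)^{1/3},\ \sqrt{a(K-1)/T}\Big\}.
$$
Part 1 of Theorem 5.3 completes the proof. ∎

## C Proof of Theorem 5.6

Work on $\mathcal E$. Let $f:=\mu_i$, take $g\in\mathcal C_i(n)$, and put $d:=g-f$. By the triangle inequality, it suffices to bound $|d|$ on $[n,T]$. Write
$$
d(t)=\int_{[0,1]}t^{-\rho}\sigma(d\rho),
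$$
where $\sigma$ equals $\nu_g-\nu_f$ on $(0,1]$ and has an atom $\beta_g-\beta_f$ at $0$.

By (2), $|\sum_{t\le u}d(t)|\le2\sqrt{\lambda u}$ for all $u\in[n]$. The case $u=1$ gives
$$
\sup_{t\ge1}|d(t)|\le2\sqrt\lambda+1,\qquad|\sigma|([0,1])\le5\sqrt\lambda.\tag{6}
$$
The total variation of $d$ on $[1,\infty)$ is at most $2$. Comparing sums with integrals therefore yields
$$
\Big|\int_1^xd(t)\,dt\Big|\le2\sqrt{\lambda x}+2+(2\sqrt\lambda+1)\le7\sqrt{\lambda x}\qquad(1\le x\le n).\tag{7}
$$

**Finite sums.** Suppose that $f\in\mathcal M_m$. Put $D:=2m+1$ and $b:=n/2^{D+1}$. If $b<1$, then (6) suffices. Otherwise, (7) shows that the block averages
$$
M_j:=\int_1^2d(2^jbu)\,du,\qquad j=0,\dots,D,
$$
satisfy $|M_j|\le17\sqrt{\lambda/b}$.

Let $\chi(\rho):=\int_1^2u^{-\rho}du$. Let $\tilde\sigma$ be the image of $b^{-\rho}\chi(\rho)\sigma(d\rho)$ under the map $\rho\mapsto x=2^{-\rho}\in[1/2,1]$. For fixed $t\in[n,T]$,
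$$
M_j=\int x^j\,d\tilde\sigma,\qquad d(t)=\int h\,d\tilde\sigma,\qquad h(x):=\frac{x^{\log_2(t/b)}}{\chi(-\log_2x)}.
$$
The denominator of $h$ is a fixed smooth positive function, and $0\le\log_2(t/b)\le\log_2T$. Thus all derivatives of $h$ of order at most $D$ are bounded by $C_m\ell^D$ on $[1/2,1]$.

Choose distinct points $x_1,\dots,x_m\in[1/2,1)$ that include the images of the atoms of $\nu_f$. Define
$$
q(x):=(1-x)\prod_{l=1}^m(x-x_l)^2,
$$
which is nonnegative on $[1/2,1]$. Let $p$ be the Hermite interpolant of $h$, of degree at most $2m$, at the nodes $1,x_1,x_1,\dots,x_m,x_m$. Newton's formula bounds the coefficients of $p$ by $C_m\ell^D$, regardless of the spacing of the nodes. The remainder formula gives $|h-p|\le C_m\ell^Dq$ on $[1/2,1]$.

We now use positivity. Since $\nu_g\ge0$, the negative part of $\tilde\sigma$ is supported on the zeros of $q$. Hence $\int q\,d|\tilde\sigma|=\int q\,d\tilde\sigma$, and
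$$
|d(t)|\le\Big|\int p\,d\tilde\sigma\Big|+C_m\ell^D\int q\,d\tilde\sigma\le C_m\ell^D\max_{j\le D}|M_j|\le C_m\ell^D\sqrt{\lambda/n}.
$$
Since $\lambda\le C\ell$, this proves the first bound.

**General mixtures.** If $n=1$, then (6) suffices. Assume $n\ge2$, and put $S:=\log n$. Define the entire functions
$$
F(z):=\int e^{-\rho z}\sigma(d\rho),\qquad G(z):=\int_0^ze^{u-z}F(u)\,du.
$$
Then $F(\log t)=d(t)$ and $F=G+G'$. For $\operatorname{Re}z\ge0$, integrating along a segment and using (6) gives $|G(z)|\le5\sqrt\lambda\,|z|$. For real $s\ge0$, we have $G(s)=e^{-s}\int_1^{e^s}d(t)\,dt$. By (7), the function $Q(z):=G(z)/(7\sqrt\lambda(1+z))$ therefore satisfies
$$
|Q(z)|\le1\quad(\operatorname{Re}z\ge0),\qquad|Q(s)|\le e^{-s/2}\quad(0\le s\le S).
$$

On the slit half-plane $\Omega:=\{\operatorname{Re}z>0\}\setminus(0,S]$, define
$$
v(z):=\tfrac12\big(z-\sqrt{z^2-S^2}\big),
$$
using the principal square root. This function is analytic on $\Omega$. The numbers $z$ and $\sqrt{z^2-S^2}$ lie in the same closed quadrant, so their difference is no larger in modulus than their sum. The product of the difference and the sum is $S^2$. Hence $|v|\le S/2$.

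The real part of $v$ extends continuously to the boundary of $\Omega$. It equals $0$ on the imaginary axis and $s/2$ at $s\in[0,S]$. Thus $Qe^v$ is bounded and analytic on $\Omega$, with modulus at most $1$ at every finite boundary point. The Phragmén–Lindelöf maximum principle gives
$$
|G(z)|\le7\sqrt\lambda\,|1+z|\,e^{-\operatorname{Re}v(z)}\qquad(\operatorname{Re}z\ge0).\tag{8}
$$

Fix $s=\log t\in[S,\ell]$. The disc $|z-s|\le1/(1+\ell)$ lies in the right half-plane. On this disc, $|z^2-S^2|\le s^2-S^2+3$, so
$$
\operatorname{Re}v(z)\ge v(s)-\tfrac32\ge v(\ell)-\tfrac32.
$$
The last step holds because $v$ decreases on $[S,\infty)$. Since $e^{-v(\ell)}=\psi(n)$, inequality (8) bounds $|G|$ on the disc by $C\sqrt\lambda\,\ell\,\psi(n)$. Cauchy's estimate now gives
$$
|d(t)|\le|G(s)|+|G'(s)|\le C\sqrt\lambda\,\ell^2\psi(n),
$$
which is the second bound.

**Lower bound.** Take the curves $f_0,f_1$ of Lemma E.3. By Pinsker's inequality, the laws of their first $n$ observations are within total variation distance $1/20$. Under one of the two curves, any estimator therefore has error at least $(f_0(T)-f_1(T))/2$ with probability at least $19/40$. ∎

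## D Proof of Theorem 5.7

The increasing function $Kn/T$ and the decreasing function $\psi(n)$ cross at a unique $n_0=T^\theta\in(1,T)$. Write their common value as $T^{-r}$. Then
$$
r=1-\kappa-\theta=\tfrac12\big(1-\sqrt{1-\theta^2}\big).
$$
Eliminating $\theta$ gives $(1-\kappa-r)^2=4r(1-r)$. The only root with $r\le1/2$ is $r(\kappa)$.

**Upper bound.** Apply (9) with $w=w_\infty$ and $s_{i^*}\le1/T$. If $n_0\le T/(48K)$, take $n=n_0$. Otherwise $T^{-r}=Kn_0/T>1/48$, and we take $n=1$. In both cases $R\le C\ell^{5/2}T^{-r}$ on $\mathcal E$.

**Lower bound.** Take $f_0,f_1$ from Lemma E.3 with $n=n_0$. Let $\mu$ give every arm the curve $f_0$, and let $\mu^{(i)}$ replace the curve of arm $i$ by $f_1$.

Suppose that, for some $i$, the policy returns another arm on $\mu^{(i)}$ with probability greater than $1/20$. On that event,
$$
R\ge f_0(T)-f_1(T)\ge c\ell^{-3/2}T^{-r}.
$$
Otherwise, Lemma E.2 applies with $k_i=\lfloor n_0\rfloor$. On $\mu$, with probability at least $7/10$, we then have $T-N_J\ge Kn_0/4$. By (1),
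$$
R\ge|f_0'(T)|\,\frac{Kn_0}4\ge\frac{T^{-r}}{44\,\ell^2}.\qquad∎
$$

## E Proof of Lemmas

**Lemma E.1 (From widths to regret).** Suppose that $\mathcal E$ holds and that every phase $n$ has $\hat w\le w(n)$, for a positive nonincreasing function $w$. Let $j$ be an arm, and let $\varepsilon>0$, $B_0\le T/12$ and $n_i\ge1$ satisfy
$$
c_j(3B_0)\le\varepsilon,\qquad6w(n_i)\le\max\{c_i(B_0),\varepsilon\}\quad(i\ne j),\qquad\sum_{i\ne j}n_i\le B_0/4.
$$
Then PACE has $R\le66\varepsilon$. In particular, for every real $n\in[1,T/(48K)]$,
$$
R\le66\big(6w(n)+48Kn\,s_{i^*}\big).\tag{9}
$$

*Proof.* On $\mathcal E$, every active arm satisfies $|g_i-\mu_i|\le\hat w$ on $[T/2,T]$, and $U\ge V$. Committing to $k$ gives $R\le c_k(B)$. The confidence sets and the active sets are nested, so $\hat w$ never increases. Call a phase *early* if $\hat w>\varepsilon$, and *late* otherwise.

*Step 1: one early phase.* Consider an early phase in which $j$ is active and $B\le3B_0$. Then
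$$
V-\hat w\le g_k(T-B)\le g_j(T-B)\le V+\varepsilon+\hat w<V+2\hat w.
$$
Thus $j$ survives and the second commitment test fails. The third test fails because $3B_0\le T/4$. If the first test succeeds, then $k=j$ and $R\le\varepsilon$.

Every surviving arm $i$ satisfies $\mu_i(T-B)\le g_k(T-B)+4\hat w<V+6\hat w$. If also $B\ge B_0$, it follows that $\max\{c_i(B_0),\varepsilon\}<6w(n)$. In that case $n<n_i$ for every survivor $i\ne j$.

*Step 2: counting pulls.* We show by induction that every phase preceded only by early phases starts with $j$ active and has $B\le3B_0$. The first phase has $B=K\le4(K-1)\le B_0$. Step 1 keeps $j$ active. Since $B$ at most doubles, the first phase with $B\ge B_0$ has $B\le2B_0$.

From then on, an arm $i\ne j$ receives $n$ further pulls only by surviving phase $n$, which requires $n<n_i$. These values of $n$ are distinct powers of two, so they sum to at most $2n_i$. In each phase, arm $j$ receives no more pulls than the other arms together. The further pulls therefore total at most $4\sum_{i\ne j}n_i\le B_0$, which completes the induction.

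*Step 3: late phases.* In the first late phase, Step 2 gives $c_k(B)\le c_j(B)+2\hat w\le3\varepsilon$. If PACE commits in this phase, we are done. From this phase on,
$$
U\le V+5\varepsilon.
$$

Otherwise, consider the last phase in which PACE does not commit. This phase is late and has $B\le T/4$. Its leader satisfies $\mu_k(T-B)<U+3\hat w$, so $c_k(B)<8\varepsilon$. By (1), $c_k(2B)\le8c_k(B)<64\varepsilon$.

This arm is active in the final phase, whose pull count is at most $2B$. The final leader therefore has cost at most $64\varepsilon+2\hat w\le66\varepsilon$.

Finally, (9) follows from (1) by taking $j=i^*$, $n_i=n$, $B_0=4Kn$ and $\varepsilon=6w(n)+48Kn\,s_{i^*}$. ∎

**Lemma E.2 (Necessary exploration).** For each $i$, let $\mu^{(i)}$ differ from $\mu$ only in arm $i$, and let $k_i\ge0$ be an integer with
$$
\sum_{t=1}^{k_i}\big(\mu^{(i)}_i(t)-\mu_i(t)\big)^2\le\frac1{100}.
$$
Suppose that $\Pr_{\mu^{(i)}}(J\ne i)\le1/20$ for every $i$. Let $j$ maximize $k_i$, and put $M:=\sum_{i\ne j}(k_i+1)$. Then $\Pr_\mu(T-N_J\ge M/2)\ge7/10$.

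*Proof.* Draw all losses in advance. The event $F_i:=\{J\ne i,\ N_i\le k_i\}$ is determined by the policy's random seed, the losses of the other arms, and the first $k_i$ losses of arm $i$. The laws of these variables under $\mu$ and $\mu^{(i)}$ have Kullback–Leibler divergence at most $1/200$. Pinsker's inequality gives $\Pr_\mu(F_i)\le1/20+1/20=1/10$.

By Markov's inequality, $\sum_{i\ne j}(k_i+1)\mathbf 1_{F_i}\le M/2$ with probability at least $4/5$. With probability at least $7/10$, this holds and $F_j$ fails. Since $k_j$ is maximal, we then have
$$
T-N_J=\sum_{i\ne J}N_i\ge\sum_{i\ne J}(k_i+1)-\sum_i(k_i+1)\mathbf 1_{F_i}\ge M-\frac M2.\qquad∎
$$

**Lemma E.3 (Two mixtures that separate late).** For every real $n\in[1,T]$, there are $f_0,f_1\in\mathcal M$ with
$$
\sum_{1\le t\le n}\big(f_0(t)-f_1(t)\big)^2\le\frac1{100},\qquad f_0(T)-f_1(T)\ge\frac{\psi(n)}{10(1+\ell)^{3/2}},\qquad|f_0'(T)|\ge\frac1{11\,T\ell^2}.
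$$

*Proof.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. Its first coordinate is uniform on $[-1,1]$. Rotation invariance gives, for real $x,y$,
$$
\mathbb E\,e^{x\omega_1+y\omega_2}=\frac{\sinh\sqrt{x^2+y^2}}{\sqrt{x^2+y^2}}.
$$
Both sides are entire in $(x,y)$, so the identity also holds for complex arguments. Put $S:=\log n$, and take $x=\frac12\log t$ and $y=\frac12\mathrm iS$. Taking real parts and multiplying by $t^{-1/2}$ gives
$$
d(t):=\mathbb E\Big[t^{-(1-\omega_1)/2}\cos\frac{S\omega_2}2\Big]=\frac1{\sqrt t}\,\frac{\sinh q_t}{q_t},\qquad q_t:=\tfrac12\sqrt{\log^2t-S^2}.
$$
Conditioning on $\omega_1$ shows that $d(t)=\int_0^1t^{-\rho}\varphi(\rho)\,d\rho$ for some $\varphi$ with $|\varphi|\le1$.

For $t\le n$, the number $q_t$ is purely imaginary or zero, so $|d(t)|\le t^{-1/2}$. Hence $\sum_{t\le n}d(t)^2\le1+\ell$. At $t=T$, we have $0\le2q_T\le\ell$. The inequality $\sinh(q)/q\ge e^q/(1+2q)$ for $q\ge0$ gives $d(T)\ge\psi(n)/(1+\ell)$.

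Set
$$
f_0(t):=\frac12\int_0^1t^{-\rho}d\rho,\qquad f_1:=f_0-\frac{d}{10\sqrt{1+\ell}}.
$$
Both mixing densities take values in $[0,1]$, so $f_0,f_1\in\mathcal M$. The first two claims follow from the bounds on $d$. For the third,
$$
|f_0'(T)|\ge\frac1{2T}\int_0^{1/\ell}\rho\,e^{-\rho\ell}d\rho\ge\frac1{4e\,T\ell^2}\ge\frac1{11\,T\ell^2}.\qquad∎
$$
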